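# Completeness up to a margin and input-to-state stability in output-feedback rollout event-triggered control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rollout event-triggered control (ETC) lets an optimal control problem decide when to transmit, so that traffic, state and input constraints can be imposed directly. For linear plants with bounded disturbances and noisy outputs, the available guarantees rest on a tube around one nominal trajectory. They give convergence to a fixed set, and their hypotheses can fail although the control task is solvable. In this article, we replace the tube by a certificate defined on a finite window of observer innovations. Suppose that some causal controller respects a token bucket and meets the constraints with an arbitrarily small positive margin. Suppose also that it keeps the state bounded, and makes it asymptotically small under asymptotically small uncertainties. We prove that there is then a rollout ETC, given by a mixed-integer quadratic program, which is recursively feasible for every horizon and satisfies the same token bucket and constraints. For uncertainties within their bounds, it has finite $\ell_p$ gains and is exponentially input-to-state stable after a finite start-up phase. On a family of examples with a zero-order hold, the tolerated disturbance exceeds that of every fixed-schedule design by an unbounded factor. The certificate is computed offline on a grid, and we make no claim of computational efficiency.

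## I. Introduction

Event-triggered control (ETC) [1] saves communication in Networked Control Systems (NCSs) by transmitting only when the measurements call for it. On a shared network, however, the resulting traffic must obey a prescribed specification. Rollout ETC [2] achieves this by making the transmission instants decision variables of an optimal control problem (OCP) that is solved with a receding horizon. Plant constraints were included in [3]. Token bucket specifications are treated in [4], [5], where arbitrary horizons are allowed for undisturbed plants.

Wildhagen and Allgöwer added bounded disturbances in [6] and noisy output feedback in [7]. For three types of actuator, they prove recursive feasibility, robust constraint satisfaction and convergence to the cross-section of a tube [7, Theorems 21 and 22]. To our knowledge, these remain the strongest guarantees for rollout ETC in this setting. The recent work [8] obtains mean-square stability and performance bounds for stochastic plants without state and input constraints. In [9], transmission schedules and a linear controller with memory are co-designed for safety.

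Three limitations of [7] motivate this article. A single gain must keep the tube invariant for all transmission gaps up to some $H$, and the maximum horizon must be at least $H$. Feasibility certifies one schedule that is safe for all disturbances, so the ability to react by rescheduling adds nothing to the certified robustness. Finally, the limit set depends on the uncertainty bounds and not on the uncertainties that actually occur. Input-to-state stability (ISS) and $\ell_p$ gains are named as open issues in [7].

In this article, we address these limitations for the same plants, network and actuators.

- First, we introduce a certificate under which rollout ETC is recursively feasible for every horizon, satisfies the constraints, and has finite $\ell_p$ gains for uncertainties within their bounds (Theorems 7 and 8).
- Second, we prove our main result (Theorem 10). If any causal controller meets the constraints with a positive margin and has a boundedness and an asymptotic gain property, then a finite polyhedral certificate exists. It yields exponential ISS after a finite start-up phase. The assumed controller may be discontinuous and have unlimited memory, and the construction does not use it. For the zero-order hold (ZOH) actuator, rollout ETC attains every margin below the supremum over all such controllers (Corollary 11).
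- Third, we compare with [7]. With compact tubes, a convex estimation error bound and a stabilizing error feedback, its hypotheses yield a certificate without any margin (Proposition 14). For the ZOH actuator, the disturbance level covered here can be larger by an unbounded factor (Proposition 16).

Several ingredients have predecessors. Imposing a Lyapunov decrease in the OCP is the idea of Lyapunov-based predictive control [10]. Polyhedral converse results for constrained linear systems go back to [11]. Spending a small margin to obtain a finite construction is the principle of [12], [13]. Closest to Theorem 10 is [13], which proves approximate completeness of finite abstractions for state feedback. It does not compare with controllers that filter an unbounded output history, and it gives no linear gain near the origin. Exact output feedback designs use set-valued estimates [14], [15], whose complexity need not stay bounded. The additional steps taken here are to show that a finite window suffices, and to combine local exponential stabilization with the token reserve that safety requires.

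Section II describes the NCS, and Section III introduces certificates and their construction. Section IV presents the control scheme and its guarantees. Section V gives two examples, and Section VI concludes. Longer proofs are in the Appendix.

We write $|\cdot|$ for the maximum norm and its induced matrix norm, and $\mathbb B$ for its closed unit ball. The symbols $\oplus$ and $\ominus$ stand for Minkowski sum and Pontryagin difference. A superscript $+$ marks a successor.

## II. NCS Architecture

We use the architecture of [7]. A smart sensor runs the controller and reaches the actuator through a network without delays or losses.

### A. Plant

The plant is
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad y(k)=Cx(k)+v(k), \tag{1}$$
with $x(k)\in\mathbb R^n$, $(A,B)$ stabilizable and $(A,C)$ detectable. The uncertainties satisfy $w(k)\in\mathbb W$ and $v(k)\in\mathbb V$. Both sets are compact, convex and contain the origin.

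We require $x(k)\in\mathbb X_k$ and $u(k)\in\mathbb U$ for given closed sets. The dependence on $k$ allows a target set to be prescribed. We abbreviate $B_i:=\sum_{j=0}^{i-1}A^jB$.

### B. Smart sensor

The sensor is given an estimate $\hat x(0)\in\mathbb I$ with $x(0)-\hat x(0)\in\Psi_0$. Both sets are nonempty and compact, and $\Psi_0$ is convex. It runs the observer
$$\hat x(k+1)=A\hat x(k)+Bu(k)+L\nu(k),\qquad \nu(k):=y(k)-C\hat x(k),$$
with $A-LC$ Schur. The error $e:=x-\hat x$ and the innovation $\nu$ obey
$$e^+=Ae-L\nu+w,\qquad \nu=Ce+v. \tag{2}$$
We fix a compact convex set $\Psi\supseteq\Psi_0\cup\{0\}$ with $(A-LC)\Psi\oplus\mathbb W\oplus(-L\mathbb V)\subseteq\Psi$. A large ball of a norm in which $A-LC$ contracts will do. Then $e(k)\in\Psi$ for all $k$.

### C. Network and token bucket

Let $\gamma(k)\in\{0,1\}$ indicate a transmission. For integers $1\le g\le c\le b$, the bucket level after the decision at time $k$ is
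$$\beta(k)=\min\{\beta(k-1)+g-\gamma(k)c,\ b\},$$
with $\beta(-1)\in\{0,\dots,b\}$ given. The traffic specification is $\beta(k)\ge0$ for all $k$.

### D. Actuator

The actuator has the state $a=(u_s,\eta)$ and applies $u=u_s+K\eta$. If $\gamma(k)=1$, then $a(k)$ equals the transmitted packet $a_c(k)$. Otherwise,
$$u_s(k)=u_s(k-1),\qquad \eta(k)=G\eta(k-1)+J\nu(k-1), \tag{3}$$
or $a(0)=a_0$ if $k=0$.

This covers the three actuators of [7]. The ZOH actuator has no component $\eta$. The prediction-based actuator has $G=A+BK$ and $J=0$. The local measurement actuator has $G=A+BK$ and $J=L$.

### E. Overall NCS

For a window length $D\ge1$, let $\zeta(k):=(\nu(k),\dots,\nu(k-D))$, where $\nu(j):=0$ for $j<0$. We collect the variables known to the sensor in
$$\xi:=(\hat x,\zeta,\eta),\qquad z:=(\xi,u_s),\qquad s:=(z,\beta).$$
With the decision $\pi:=(\gamma,a_c)$, the above equations read
$$s(k+1)=f(s(k),\nu(k+1),\pi(k+1)).$$
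The initial state $s(0)$ is determined by $\hat x(0)$, $\nu(0)$ and $\pi(0)$. Without a transmission,
$$\xi^+=\mathcal A\xi+\mathcal Bu_s+\mathcal E\omega,\qquad \omega:=(\nu^+,w_a), \tag{4}$$
for constant matrices $\mathcal A,\mathcal B,\mathcal E$. Here $w_a$ is a perturbation added to the update of $\eta$ in (3). It is zero in the actual NCS and serves only to define margins.

The pair $(\mathcal A,\mathcal E)$ is stabilizable. Indeed, for $u_s=0$, the linear feedback that enforces $\nu^+=-C\hat x^+$ and $\eta^+=0$ gives $\hat x^+=(A-LC)\hat x$ after one step.

## III. Certifying Robustness against the Uncertainties

We first describe what a window of innovations reveals about the estimation error. We then define certificates and show how to construct them.

### A. Finite window and bound for estimation error

Let $k_0:=\max\{k-D,0\}$. The set $\mathbb E_k$ consists of all pairs $(e,\zeta)$, with $\zeta=(\nu_k,\dots,\nu_{k-D})$ and $\nu_j=0$ for $j<0$, that have a *witness*. A witness is a sequence $e_{k_0},\dots,e_k\in\Psi$ with $e_k=e$, with $e_0\in\Psi_0$ if $k\le D$, and with
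$$\nu_j-Ce_j\in\mathbb V\quad(k_0\le j\le k),\qquad e_{j+1}-Ae_j+L\nu_j\in\mathbb W\quad(k_0\le j<k).$$
Let $\mathbb Y_k$ be the projection of $\mathbb E_k$ onto $\zeta$. For $k>D$, both sets are independent of $k$ and contain the origin. By (2), $(e(k),\zeta(k))\in\mathbb E_k$ for all $k$.

We call $\nu^+$ *admissible* for a state $s$ at time $k$ if the successor window lies in $\mathbb Y_{k+1}$. Every window in $\mathbb Y_k$ has an admissible $\nu^+$: extend a witness by $e_{k+1}:=Ae_k-L\nu_k\in\Psi$ and take $\nu^+:=Ce_{k+1}$.

The next lemma shows that forgetting older data costs no more than an extra disturbance of order $1/D$. It is proved in Appendix A.

**Lemma 1.** *Let $h\ge0$, and let $\nu(0),\dots,\nu(k)$ be any sequence whose windows $\zeta(t)$ are within distance $h$ of $\mathbb Y_t$ for all $t\le k$. Let $(e,\zeta)\in\mathbb E_k$ with $|\zeta-\zeta(k)|\le h$. Then (2) has a solution on $\{0,\dots,k\}$ with these innovations, with $e(0)\in\Psi_0$ and $e(k)=e$, and with*
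$$v(j)\in\mathbb V\oplus h\mathbb B,\qquad w(j)\in\mathbb W\oplus\big(|L|h+|A|\operatorname{diam}(\Psi)/D\big)\mathbb B.$$

### B. Definition of a certificate

**Definition 2.** A *certificate* consists of a window length $D$, constants $\rho\in(0,1)$ and $\Gamma\ge0$, compact sets $\mathbb D_k$ of states with $\beta\in\{0,\dots,b\}$, and bounded lower semicontinuous functions $V_k$ on $\mathbb D_k$ with $V_k(s)\ge|z|$, such that the following hold.

- **(C1)** Every $s\in\mathbb D_k$ satisfies $u_s+K\eta\in\mathbb U$, and $\hat x+e\in\mathbb X_k$ whenever $(e,\zeta)\in\mathbb E_k$.
- **(C2)** For all $\hat x(0)\in\mathbb I$ and $\nu(0)\in C\Psi_0\oplus\mathbb V$, some decision gives $s(0)\in\mathbb D_0$.
- **(C3)** For all $s\in\mathbb D_k$ and all admissible $\nu^+$, some decision gives
$$s^+\in\mathbb D_{k+1},\qquad V_{k+1}(s^+)\le\rho V_k(s)+\Gamma|\nu^+|.$$

The certificate is *finite* if the epigraph of each $V_k$ is a finite union of polyhedra, and there are $\bar k>D$ and $\kappa_V$ such that $(\mathbb D_k,V_k)$ is constant for $k\ge\bar k$ and $V_{\bar k}(s)\le\kappa_V|z|$ on $\mathbb D_{\bar k}$.

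The transmission decision in (C3) may depend on $\nu^+$. A certificate can therefore rely on different schedules for different disturbances.

### C. Local controller

Near the origin we use a linear controller. Its transmissions are unevenly spaced, a known remedy for pathological sampling (cf. [16]). The following lemma is proved in Appendix B.

**Lemma 3.** *There are a period $T$, a $T$-periodic schedule that contains time $0$ and has all gaps larger than $b$, and periodic gains $F_j$ with the following property. If $u=F_jx$ is applied at the scheduled times and held in between, then $x^+=Ax+Bu$ satisfies $\|x(T)\|_2\le\frac12\|x(0)\|_2$.*

The *local controller* and a subspace $\mathbb S$ are defined as follows.

- If $\mathcal A$ is not Schur, the controller sends $(F_j\hat x,0)$ at the phases given by Lemma 3, and $\mathbb S$ is the whole $z$-space.
- If $\mathcal A$ is Schur, it never transmits. We then set $T:=1$ and $\mathbb S:=\{z:u_s=0\}$.

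In both cases, $z$ follows a periodic linear recursion on $\mathbb S$ that is exponentially stable for $\nu^+=0$. In the first case, this holds because $\zeta$ and then $\eta$ vanish in finite time, after which Lemma 3 applies.

We use a standard construction of polyhedral norms. Suppose a linear system has transition matrices with $|\Phi(k+i,k)|\le c_0\rho_0^i$, and let $0<\rho_0<\rho<1$. Choose $m$ with $c_0(\rho_0/\rho)^{m+1}\le1$ and set
$$\|z\|_k:=\max_{0\le i\le m}\rho^{-i}|\Phi(k+i,k)z|. \tag{5}$$
Then $|z|\le\|z\|_k\le c_0|z|$ and $\|\Phi(k+1,k)z\|_{k+1}\le\rho\|z\|_k$. For the local controller, this gives norms on $\mathbb S$, indexed by the phase $j$ modulo $T$, and a constant $c_1$ with
$$\|z^+\|_{j+1}\le\rho\|z\|_j+c_1|\nu^+|. \tag{6}$$

The local controller must leave enough tokens to counter a large disturbance. Call $\beta^*\in\{0,\dots,b\}$ a *reserve* if $\mathcal A$ is Schur or $\beta^*\le b+g-c$. If $\mathcal A$ is Schur, put $l_0:=\beta^*$. Otherwise, put $l_j:=\min\{b,\beta^*+gm_j\}$, where $m_j$ counts the steps since the latest transmission phase. The gaps exceed $b$, so $l_j=b$ just before each transmission. Hence, under the local controller,
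$$\beta\ge l_j\ \Longrightarrow\ \beta^+\ge l_{j+1},\qquad\text{and}\qquad l_j\ge l_0=\beta^*. \tag{7}$$

### D. Construction of a finite certificate

Suppose $\mathbb X_k$ is eventually constant. The construction has the following parameters:

- integers $D,n_r\ge1$ and $\bar k>D$, with $\mathbb X_k$ constant for $k\ge\bar k$;
- a reserve $\beta^*$;
- positive rationals $d,\delta,r_1,\Theta$ with $\rho r_1+c_1\delta\le r_1\le\Theta$.

The local sets are $\mathbb L_j:=\{s:z\in\mathbb S,\ \|z\|_j\le r_1,\ l_j\le\beta\le b\}$.

We tile the spaces of $\xi$ and $u_s$ by grids of closed cubes of side $d$, each with a cube centered at the origin. If $\mathcal A$ is Schur, the central $u_s$-cube is replaced by $\{0\}$. A *cell* is the product of a $\xi$-cube, one of these $u_s$-sets, and one level in $\{0,\dots,b\}$.

**Algorithm 4** (Certificate construction). Throughout, $\mathbb D_k:=\mathbb D_{\bar k}$ for $k>\bar k$.

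0. For $k\le\bar k$, let $\mathbb D_k$ consist of all cells in $\{|z|\le\Theta\}$ whose states satisfy (C1). Delete from $\mathbb D_{\bar k}$ each cell containing a state outside $\mathbb L_0$ with $|z|\le\delta$.
1. Delete from $\mathbb D_k$ each cell containing a state that, for some admissible $\nu^+$, has no successor in $\mathbb D_{k+1}$.
2. Set $\mathbb T_0:=\mathbb L_0$ and, for $i<n_r$,
$$\mathbb T_{i+1}:=\mathbb T_i\cup\{s\in\mathbb D_{\bar k}:\forall\nu^+\in\delta\mathbb B\ \exists\pi:\ f(s,\nu^+,\pi)\in\mathbb T_i\}.$$
Delete from $\mathbb D_{\bar k}$ each cell containing a state outside $\mathbb T_{n_r}$ with $|\zeta|\le\delta$.
3. Repeat Steps 1 and 2 until nothing is deleted. Report success if (C2) holds and $\mathbb L_j\subseteq\mathbb D_{\bar k}$ for all $j$.

The loop ends because there are finitely many cells. The next lemma is proved in Appendix C.

**Lemma 5.** *If Algorithm 4 succeeds, its sets $\mathbb D_k$ are the domains of a finite certificate.*

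## IV. Certificate-Based Rollout ETC

We now state the control scheme and derive its guarantees from a certificate. We then show when a certificate exists.

### A. Rollout ETC algorithm

Fix a certificate, a horizon $N\ge1$, and weights $Q,R\succ0$ and $P\succeq0$. At time $k$, choose successively admissible innovations $\nu(1|k),\dots,\nu(N-1|k)$ that continue $\zeta(k)$. They exist by Section III-A. Define $\theta(0|0):=\sup_{\mathbb D_0}V_0$ and
$$\theta(0|k):=\rho V_{k-1}(s(k-1))+\Gamma|\nu(k)|\quad(k\ge1),\qquad \theta(i|k):=\rho\,\theta(i-1|k)+\Gamma|\nu(i|k)|.$$
The OCP $\mathcal P(k)$ is
$$
\begin{aligned}
\min_{\pi(\cdot|k)}\quad&\sum_{i=0}^{N-1}\big(\hat x(i|k)^\top Q\hat x(i|k)+u(i|k)^\top Ru(i|k)\big)+\hat x(N|k)^\top P\hat x(N|k)\\
\text{s.t.}\quad&s(i|k)=f(s(i-1|k),\nu(i|k),\pi(i|k)),\qquad 1\le i<N,\\
&s(i|k)\in\mathbb D_{k+i},\quad V_{k+i}(s(i|k))\le\theta(i|k),\qquad 0\le i<N.
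\end{aligned}
$$
Here $s(0|k)$ is the state produced at time $k$ by the decision $\pi(0|k)$, and $\hat x(N|k)$ is the observer update of $s(N-1|k)$.

For a finite certificate, the last constraints describe finite unions of polytopes. The OCP is then a mixed-integer quadratic program over one predicted trajectory, and its size is bounded independently of $k$.

**Algorithm 6** (Rollout ETC). At each time $k$, measure $y(k)$, compute $\nu(k)$, solve $\mathcal P(k)$, and apply the first decision.

### B. Theoretical properties: recursive feasibility, robust constraint satisfaction and stability

The next two theorems hold for all initial conditions of Section II and all uncertainty sequences in $\mathbb W$ and $\mathbb V$.

**Theorem 7** (Recursive Feasibility and Robust Constraint Satisfaction). *Given a certificate and any $N\ge1$, the problem $\mathcal P(k)$ has a solution for all $k$. The closed loop satisfies $x(k)\in\mathbb X_k$, $u(k)\in\mathbb U$ and $\beta(k)\ge0$ for all $k$.*

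*Proof.* At $k=0$, (C2) provides a feasible first decision. For $k\ge1$, suppose $s(k-1)\in\mathbb D_{k-1}$. The measured innovation is admissible because $\zeta(k)\in\mathbb Y_k$, so (C3) provides a feasible first decision. In both cases, $N-1$ further applications of (C3) complete a feasible solution.

The feasible state sequences form a compact set, so a minimizer exists. Its first decision gives $s(k)\in\mathbb D_k$, and hence $\beta(k)\ge0$. The other constraints follow from (C1) and $(e(k),\zeta(k))\in\mathbb E_k$. ∎

**Theorem 8** (Gains and Input-to-State Stability). *Given a certificate, there are $\kappa>0$ and $\lambda\in(0,1)$, independent of $N$, such that for all $k\ge t\ge0$,*
$$|x(k)|+|u(k)|+|z(k)|\le\kappa\lambda^{k-t}\big(V_t(s(t))+|e(t)|\big)+\kappa\sum_{j=t}^k\lambda^{k-j}\big(|w(j)|+|v(j)|\big). \tag{8}$$
*For every $p\in[1,\infty]$,*
$$\|(x,u)\|_{\ell_p}\le\frac{\kappa}{1-\lambda}\big(V_0(s(0))+|e(0)|+\|w\|_{\ell_p}+\|v\|_{\ell_p}\big).$$
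*If the certificate is finite and $t\ge\bar k$, then $V_t(s(t))$ in (8) can be replaced by $\kappa_V|z(t)|$. The closed loop is then exponentially ISS from time $\bar k$ on.*

*Proof.* The first constraint on $V$ in the OCP gives
$$|z(k)|\le V_k(s(k))\le\rho^{k-t}V_t(s(t))+\Gamma\sum_{j=t+1}^k\rho^{k-j}|\nu(j)|.$$
Insert $\nu=Ce+v$ and the solution of $e^+=(A-LC)e+w-Lv$. Since $x=\hat x+e$ and $u=u_s+K\eta$, we obtain (8) for any $\lambda<1$ that exceeds both $\rho$ and the spectral radius of $A-LC$. Young's convolution inequality gives the $\ell_p$ bound. The last statement follows from Definition 2. ∎

Neither proof uses optimality, so the solver may be stopped at any feasible point.

### C. Existence of certificates

A *causal controller* is any rule that determines $\pi(k)$ from $\hat x(0)$, the outputs $y(0),\dots,y(k)$ and the past actuator states.

**Assumption 9.** The sets $\mathbb X_k$ are eventually constant. There are a margin $\mu>0$ and a causal controller such that, for all initial conditions and all sequences $w(k)\in\mathbb W\oplus\mu\mathbb B$, $v(k)\in\mathbb V\oplus\mu\mathbb B$ and $w_a(k)\in\mu\mathbb B$:

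- **(a)** $x(k)\in\mathbb X_k\ominus\mu\mathbb B$, $u(k)\in\mathbb U\ominus\mu\mathbb B$ and $\beta(k)\ge0$ for all $k$;
- **(b)** $|(x(k),a(k))|$ is bounded by a common constant;
- **(c)** for each $\varepsilon>0$ there is a common $\varepsilon'>0$ such that $\limsup|(w,v,w_a)|\le\varepsilon'$ implies $\limsup|(x,a)|\le\varepsilon$.

Property (c) is the asymptotic gain property (cf. [17]) for small inputs. It requires no Lyapunov stability, convergence rate or linear gain. No margin is taken on the token bucket. The following main result is proved in Appendix D.

**Theorem 10** (Completeness up to a Margin). *Under Assumption 9, Algorithm 4 succeeds for some choice of its parameters. Hence a finite certificate exists, and all conclusions of Theorems 7 and 8 hold for every $N\ge1$.*

For the ZOH actuator, the result is exact in the following sense.

**Corollary 11.** *Consider the ZOH actuator and eventually constant $\mathbb X_k$. Let the $\mu$-problem have the data $\mathbb W\oplus\mu\mathbb B$, $\mathbb V\oplus\mu\mathbb B$, $\mathbb X_k\ominus\mu\mathbb B$ and $\mathbb U\ominus\mu\mathbb B$. If Assumption 9 holds with margin $\mu$, then the $\mu'$-problem has a finite certificate for every $\mu'\in[0,\mu)$. Conversely, a certificate for the $\mu$-problem with $\mu>0$ implies Assumption 9 with margin $\mu$.*

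*Proof.* The $\mu'$-problem, with its own set $\Psi$, satisfies Assumption 9 with margin $\mu-\mu'$, so Theorem 10 applies. For the converse, $w_a$ is absent, and Algorithm 6 with fixed selection rules is a causal controller. Theorem 7 gives (a), and (8) gives (b) and (c). ∎

For small uncertainties, stabilizability and detectability suffice, however low the bandwidth is.

**Corollary 12.** *Let $\mathbb X_k=\mathbb X$ and $\mathbb U$ be neighborhoods of the origin. For every token bucket and each actuator, Assumption 9 holds whenever $\mathbb I$, $\Psi_0$, $\mathbb W$, $\mathbb V$ and $a_0$ lie in a sufficiently small ball around the origin.*

*Proof.* Send $(F_j\hat x,0)$ according to Lemma 3, omitting the transmission at time $0$. The bucket is full before every transmission. As in Section III-C, $(z,e)$ follows an exponentially stable periodic linear system, here with inputs $(w,v,w_a)$. This gives (b) and (c), and it gives (a) when the data and $\mu$ are small. ∎

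**Remark 13.** Theorem 10 fails for $\mu=0$. Take $x_1^+=x_1+u$ and $x_2^+=u$, with $C=I$, a ZOH, $c=g$ and no uncertainty. Let $x(0)=(1,0)$, $\mathbb U=\mathbb R$ and $\mathbb X_k=\{|x_2|\le x_1^2\}$. Choosing $x_1^+>0$ with $x_1^++(x_1^+)^2=x_1$ satisfies (a)–(c). However, every feasible trajectory obeys
$$1\le|x_1(k)|\prod_{j=1}^k(1+|x_1(j)|).$$
Thus $x_1$ is not absolutely summable, and by Theorem 8 no certificate exists.

For the tube design of [7], no margin is needed. Let $\mathbb X$, $K_p$ and $\Omega$ be its plant state constraint, error feedback gain and plant control error set, and let $M:=\lceil c/g\rceil$. The following is proved in Appendix E.

**Proposition 14.** *Suppose the hypotheses of [7, Theorems 21 and 22] hold for an initial estimate $\hat x(0)$, with $\Omega$ compact and $\Psi$ compact and convex. Suppose that $A^M+B_MK_p$ is Schur for the ZOH actuator, or that $A+BK_p$ is Schur for the other two. Then there is a certificate for $\mathbb I=\{\hat x(0)\}$, $\Psi_0=\Psi$ and*
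$$\mathbb X_k=\{\bar x(k)\}\oplus\Omega\oplus\Psi\subseteq\mathbb X,$$
*where $\bar x(k)\to0$ exponentially. Hence, for every $N\ge1$, Algorithm 6 satisfies the constraints, drives $x$ to $\Omega\oplus\Psi$, and obeys (8).*

The Schur conditions hold for the gain designs proposed in [7]. This certificate serves only for comparison. It is not claimed to be finite, and it leaves the optimizer little freedom.

**Remark 15.** Suppose all data are rational and all sets are polyhedra. Then each test in Algorithm 4 is a statement of linear arithmetic and can be decided by Fourier–Motzkin elimination. The parameters range over a countable set. Under Assumption 9, trying them in turn therefore finds a certificate in finite time, without knowledge of $\mu$ or of the assumed controller. The number of cells grows exponentially with the dimension of $z$, and we give no bound on the length of the search.

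## V. Examples

Both examples use the ZOH actuator.

First, let $A=-2$, $B=C=1$ and $c>g$, and let $\mathbb X$ and $\mathbb U$ be compact neighborhoods of the origin. Here $M\ge2$, so the tube condition [7, Lemma 5] must hold for gaps $1$ and $2$. If $\mathbb W\ne\{0\}$, the disturbance terms in that condition have positive diameter. Comparing diameters for a bounded $\Omega$ then gives
$$|-2+K_p|<1\qquad\text{and}\qquad|4-K_p|<1,$$
which are incompatible. Thus [7] covers no nonzero disturbance for this plant, whereas Corollary 12 covers all sufficiently small uncertainties and initial conditions.

The second example shows a gap that no other tube around a fixed schedule can close. It is modeled on the advantage of free knots over fixed knots in piecewise constant approximation [18]. For $q\ge2$, let
$$x_0^+=x_1+u+w_0,\qquad x_i^+=x_{i+1}+w_i\quad(1\le i<q),\qquad x_q^+=w_q.$$
Take $C=I$, $\mathbb V=\Psi_0=\mathbb I=\{0\}$, $a_0=0$, $\mathbb X_k=\{|x_0|\le6\}$ and $\mathbb U=\mathbb R$. The bucket has $g=1$, $c=2$ and $b=\beta(-1)=q$. The disturbance set is
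$$\mathbb W_\alpha:=\Big\{w:w_0=0,\ \sum_{i=1}^q|w_i|\le\alpha\Big\}.$$

**Proposition 16.** *Assumption 9 holds for $\alpha=1$. If a controller whose schedule is independent of the disturbances robustly satisfies the constraints, then $\alpha\le12/q$. In particular, the hypotheses of [7, Theorem 21] for the ZOH actuator fail for $\alpha>12/q$.*

*Proof.* Let $\alpha=1$ and $\mu=1/(q+1)$. Call a time $k$ *large* if $|y_1(k)|\ge5$. Apply $u(k)=-y_1(k)$ at large times and $u(k)=0$ otherwise, transmitting only when the value changes. Then $|x_0|\le5+2\mu\le6-\mu$, and all states are bounded. For asymptotically small uncertainties, eventually $u=0$, so (c) follows from nilpotency of $A$.

It remains to check the bucket. Write $w=w'+w''$ with $w'\in\mathbb W_1$ and $|w''|\le\mu$, and set $w'=0$ at negative times. At a large time,
$$\Big|\sum_{i=1}^qw_i'(k-i)\Big|\ge5-(q+1)\mu=4.$$
Over $t+1$ consecutive times, these sums involve at most $t+q$ vectors $w'$, and each component at most once. At most $(t+q)/4$ of these times are therefore large.

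A transmission at $k$ requires $k$ or $k-1$ to be large. Any $t$ consecutive times thus contain at most $(t+q)/2$ transmissions, which cost at most $t+q$ tokens. Counting from the last time the bucket was full gives $\beta(k)\ge q+t-(t+q)=0$.

Now fix a schedule that obeys the bucket. It omits some time $k\ge q$, so $u(k)=u(k-1)$. Let $w_i(k-i)=\alpha$ for $1\le i\le q$, and let all other disturbance entries vanish. Then $x_1(k-1)=0$ and $x_1(k)=\alpha q$, so
$$\alpha q=x_0(k+1)-x_0(k)\le12.$$
Finally, the hypotheses of [7, Theorem 21] provide a robustly safe controller with a fixed schedule, as recalled in Appendix E. ∎

## VI. Summary and Outlook

We have shown that rollout ETC with a finite innovation window can meet the constraints whenever some causal controller does so with a positive margin, bounded states and an asymptotic gain property. This holds for every horizon and with the same token bucket. For uncertainties within their bounds, the closed loop has finite $\ell_p$ gains and is exponentially ISS after a finite start-up phase.

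The main open issue is computation, since the grid construction scales poorly and the gains obtained are not optimized. Structured certificates between a single tube and a full grid would be useful in practice. Delays, packet losses and nonlinear plants are not covered.

## Appendix

### A. Proof of Lemma 1

For each $t\le k$, choose a window in $\mathbb Y_t$ within $h$ of $\zeta(t)$, with entries $\nu_j^t$ and a witness $e_j^t$. For $t=k$, use the given pair $(e,\zeta)$. For $t>k$, put $\nu_j^t:=\nu_j^k$ and $e_j^t:=e_j^k$. These quantities are defined whenever $0\le j\le k$ and $j\le t\le j+D$.

We average the overlapping witnesses:
$$e(j):=\frac1D\sum_{t=j}^{j+D-1}e_j^t.$$
Then $e(k)=e$. By convexity, $e(0)\in\Psi_0$ and $v(j):=\nu(j)-Ce(j)\in\mathbb V\oplus h\mathbb B$. For $j<k$, the disturbance $w(j):=e(j+1)-Ae(j)+L\nu(j)$ equals
$$\frac1D\sum_{t=j+1}^{j+D}\big(e_{j+1}^t-Ae_j^t+L\nu_j^t\big)+\frac1D\sum_{t=j+1}^{j+D}L\big(\nu(j)-\nu_j^t\big)+\frac1DA\big(e_j^{j+D}-e_j^j\big).$$
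The first term lies in $\mathbb W$. The other two have norms at most $|L|h$ and $|A|\operatorname{diam}(\Psi)/D$. ∎

### B. Proof of Lemma 3

Let $\mathcal R$ be the reachable subspace of $(A,B)$. The subspaces $A^i\mathcal R$ decrease with $i$ and are constant for $i\ge n$. We first construct a finite set $\mathcal I$ of integers, larger than $b$ and more than $b$ apart, with
$$\sum_{i\in\mathcal I}\operatorname{im}B_i\supseteq A^n\mathcal R.$$
Start with $\mathcal I=\emptyset$. While the inclusion fails, some row vector $\varphi$ annihilates the sum but not $A^n\mathcal R$. If $\varphi B_i=0$ for all $i\ge i_0\ge n$, then $\varphi A^iB=0$ for all $i\ge i_0$. Then $\varphi$ annihilates $A^{i_0}\mathcal R=A^n\mathcal R$, a contradiction. So there are arbitrarily large indices that increase the dimension of the sum, and at most $n$ additions suffice.

Let $A+BF$ be Schur. Choose $T>\max(\mathcal I\cup\{n\})+b$ with $\|A^n(A+BF)^{T-n}\|_2\le\frac12$, and schedule transmissions at $0$ and at $T-i$ for $i\in\mathcal I$. An input that starts at zero and jumps by $\tilde u_i$ at time $T-i$ gives
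$$x(T)=A^Tx(0)+\sum_{i\in\mathcal I}B_i\tilde u_i.$$
The matrix $A^n\big((A+BF)^{T-n}-A^{T-n}\big)$ maps into $A^n\mathcal R$. The jumps can therefore be chosen so that $x(T)=A^n(A+BF)^{T-n}x(0)$.

For this schedule, minimize $\|x(T)\|_2^2$ by backward dynamic programming. Each cost-to-go is a positive semidefinite quadratic form in the state and the held input. Each transmission thus has a minimizer of the form $u=F_jx$, and the optimal value is at most $\frac14\|x(0)\|_2^2$. ∎

### C. Proof of Lemma 5

For $1\le i\le D+1$, let $\mathbb T_{n_r+i}$ be the set of states in $\mathbb D_{\bar k}$ whose newest $D+1-i$ innovations lie in $\delta\mathbb B$. The last of these sets is $\mathbb D_{\bar k}$.

Each $\mathbb T_i$ is compact. For $i\le n_r$ this follows by induction, since the packet is part of the successor state and hence ranges over a compact set. By Fourier–Motzkin elimination, each $\mathbb T_i$ is also a Boolean combination of finitely many half-spaces. It is therefore a finite union of polytopes.

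Define
$$V_{\bar k}(s):=\min\big(\{\Theta\rho^{-i}:s\in\mathbb T_i\}\cup\{\|z\|_j:s\in\mathbb L_j\}\big),\qquad \bar V:=\Theta\rho^{-(n_r+D+1)},\qquad\Gamma:=\bar V/\delta.$$
Put $V_k:=\bar V\rho^{k-\bar k}$ for $k<\bar k$ and $V_k:=V_{\bar k}$ for $k>\bar k$. The epigraphs are finite unions of polyhedra, $V_k\ge|z|$, and $V_{\bar k}\le\bar V$.

Conditions (C1) and (C2) hold by construction, and Step 1 gives (C3) for $k<\bar k$. For $k\ge\bar k$ and admissible $\nu^+$, there are three cases.

1. If $|\nu^+|>\delta$, take any successor in $\mathbb D_{\bar k}$. Then $V_{\bar k}(s^+)\le\bar V\le\Gamma|\nu^+|$.
2. If $|\nu^+|\le\delta$ and $V_{\bar k}(s)=\|z\|_j$ with $s\in\mathbb L_j$, use the local controller. By (6), (7) and $\rho r_1+c_1\delta\le r_1$, the successor lies in $\mathbb L_{j+1}$ and satisfies (C3).
3. Otherwise, $|\nu^+|\le\delta$ and $V_{\bar k}(s)=\Theta\rho^{-i}$, where $i$ is minimal with $s\in\mathbb T_i$. Here $i\ge1$, because $r_1\le\Theta$. Some successor lies in $\mathbb T_{i-1}$. This holds by definition for $i\le n_r$, by Steps 1 and 2 for $i=n_r+1$, and by Step 1 for larger $i$. Thus $V_{\bar k}(s^+)\le\rho V_{\bar k}(s)$.

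Finally, Step 0 gives $V_{\bar k}(s)\le\|z\|_0\le c_0|z|$ if $|z|\le\delta$. Otherwise, $V_{\bar k}(s)\le\bar V|z|/\delta$. ∎

### D. Proof of Theorem 10

Call the controller of Assumption 9 the *reference*. We use it to exhibit unions of cells $\mathbb D_k'$ that pass all tests of Algorithm 4.

Choose $h\in(0,\mu]$ with $|L|h\le\mu/2$, and $D\ge1$ with $|A|\operatorname{diam}(\Psi)/D\le\mu/2$. Choose $\bar k>D$ such that $\mathbb X_k$ is constant for $k\ge\bar k$.

**1) Virtual runs.** Take $\hat x^\circ(0)\in\mathbb I$, perturbations $w_a^\circ\in h\mathbb B$, and innovations $\nu^\circ$ whose windows $\zeta^\circ(t)$ are within $h$ of $\mathbb Y_t$. Drive the observer, actuator and bucket with these signals, and let the reference decide on the basis of $y^\circ:=C\hat x^\circ+\nu^\circ$. We call this a *virtual run*, and its states $s^\circ(k)$ *virtual states*. A virtual state is *late* if $k\ge\bar k$.

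By Lemma 1, with $x:=\hat x^\circ+e$, every finite virtual run is a closed-loop run covered by Assumption 9. Hence virtual states satisfy $\beta^\circ\ge0$, $u^\circ\in\mathbb U\ominus\mu\mathbb B$, and
$$\hat x^\circ(k)+e\in\mathbb X_k\ominus\mu\mathbb B\quad\text{if }(e,\zeta)\in\mathbb E_k\text{ and }|\zeta-\zeta^\circ(k)|\le h. \tag{9}$$
By (b) and compactness of $\Psi$ and $\mathbb V$, they form a bounded set.

Suppose a late virtual state has $|\zeta^\circ|\le h$. Every continuation with inputs $|\omega|\le h$ in (4) is again a virtual run. Lemma 1, applied with $(e,\zeta)=(0,0)$, realizes the past with final error zero. The continuation is then realized by $e=0$, $v=\nu^\circ$ and $w=L\nu^\circ$. By (c), for each $\varepsilon>0$ there is $\chi(\varepsilon)\in(0,h]$ such that, along all these continuations,
$$\limsup|\omega|\le\chi(\varepsilon)\quad\Longrightarrow\quad\limsup|z^\circ|\le\varepsilon. \tag{10}$$
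In particular, $\omega\to0$ implies $z^\circ\to0$.

**2) The reserve.** The innovations generated by $w=v=0$ tend to zero, so some late virtual state has $|\zeta^\circ|\le h$. By (10), late virtual states come arbitrarily close to $z=0$. Let $\beta^*$ be the smallest level such that $(0,\beta^*)$ lies in their closure. Since there are finitely many levels, there is $r_0>0$ with
$$s^\circ\text{ late and }|z^\circ|\le r_0\quad\Longrightarrow\quad\beta^\circ\ge\beta^*. \tag{11}$$

We claim that $\beta^*$ is a reserve. Suppose $\mathcal A$ is not Schur. As $(\mathcal A,\mathcal E)$ is stabilizable, some eigenvalue of modulus at least one is controllable, so $\sum_i|\mathcal A^i\mathcal E|=\infty$. Without transmissions, inputs in $\chi(\varepsilon)\mathbb B$ can therefore make the solution of (4) arbitrarily large.

Virtual states are bounded. From every late virtual state with $|\zeta^\circ|\le h$, some finite sequence of such inputs must thus provoke a transmission. Repeating this gives a run with infinitely many transmissions and, by (10), with $\limsup|z^\circ|\le\varepsilon$. After a transmission, the level is at most $b+g-c$. Since $\varepsilon$ is arbitrary, $\beta^*\le b+g-c$.

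**3) The sets $\mathbb D_k'$.** Choose $\mathcal F$ such that $\mathcal A+\mathcal E\mathcal F$ is Schur, with $\mathcal F=0$ if $\mathcal A$ is Schur. Let $\|\cdot\|\ge|\cdot|$ be a norm in which this matrix contracts by a factor $\sigma\in(0,1)$. Choose $r>0$ with
$$r\le\min\{h,r_0/2\},\qquad|\mathcal F|r\le h,\qquad(1+|K|)r\le\mu,$$
and set $\tau:=(1-\sigma)r/3$. Fix $\varepsilon>0$ such that $|\xi|\le4\varepsilon$ implies $\|\xi\|\le r/3$. Note that $r/3\le r-2\tau$.

With $d_1:=\max_{|\tilde u|\le d}\|\mathcal B\tilde u\|/(1-\sigma)$, choose a rational $d\in(0,r]$ so small that:

- the $\xi$-cubes have $\|\cdot\|$-diameter at most $\tau$;
- $d_1\le\min\{\tau,\varepsilon\}$ and $|\mathcal F|d_1\le\chi(\varepsilon)$;
- the $u_s$-component of $a_0$ is zero or has norm larger than $d$.

For each $u$, select a $u_s$-cube containing it, preferring the central one. Let $\mathbb Q(u)$ be that cube, or its replacement $\{0\}$ if the cube is central and $\mathcal A$ is Schur. Every point of $\mathbb Q(u)$ is within $d$ of $u$.

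We say that $s$ *shadows* $s^\circ$ *within* $r'$ if
$$\|\xi-\xi^\circ\|\le r',\qquad u_s\in\mathbb Q(u_s^\circ),\qquad\beta\ge\beta^\circ.$$
Let $\mathbb D_k'$ be the union of those cells whose states all shadow, within $r$, a common virtual state of time $k$. For $k=\bar k$, any late virtual state is allowed. These unions are finite. A state that shadows such a virtual state within $r-\tau$ lies in $\mathbb D_k'$.

Condition (C1) holds on $\mathbb D_k'$. This follows from (9) and $u^\circ\in\mathbb U\ominus\mu\mathbb B$, because $|\zeta-\zeta^\circ|\le h$, $|\hat x-\hat x^\circ|\le\mu$ and $|u-u^\circ|\le d+|K|r\le\mu$.

**4) Invariance.** Let $s$ shadow $s^\circ$ within $r$, and let $\nu^+$ be admissible. With $\Delta:=\xi-\xi^\circ$, extend the virtual run by
$$\omega:=(\nu^+,0)-\mathcal F\Delta.$$
Before the decision, (4) gives
$$\Delta^+=(\mathcal A+\mathcal E\mathcal F)\Delta+\mathcal B(u_s-u_s^\circ),\qquad\|\Delta^+\|\le\sigma r+\tau=r-2\tau. \tag{12}$$
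The extension is a virtual run, since $|w_a^\circ|\le|\mathcal F|r\le h$ and its window is within $h$ of $\zeta^+\in\mathbb Y_{k+1}$.

Transmit exactly when the reference does. In that case, send the reference's new value $u_s^\circ$, or zero if $\mathbb Q(u_s^\circ)=\{0\}$. Choose the transmitted $\eta$ so that $\Delta^+$ keeps the value (12). The bucket update is monotone, so $s^+$ shadows the new virtual state within $r-2\tau$. Thus the sets pass Step 1.

At time $0$, start a virtual run with the actual $\hat x(0)$ and $\nu(0)$, and copy its decision in the same way with $\Delta=0$. If it does not transmit, then $u_s\in\mathbb Q(u_s^\circ)$ by the last requirement on $d$. This proves (C2).

**5) The local sets.** Take a late virtual state with level $\beta^*$ and $|z^\circ|<\min\{\varepsilon,d/2\}$. Choose a positive rational $r_1\le\min\{\varepsilon,d/2\}$. Every state of every $\mathbb L_j$ shadows this virtual state within $r/3$. Hence $\mathbb L_j\subseteq\mathbb D_{\bar k}'$.

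**6) Return to the origin.** Let $s$ lie in a cell $\mathbb P$ of $\mathbb D_{\bar k}'$ and have $\zeta=0$. The virtual state associated with $\mathbb P$ then has $|\zeta^\circ|\le h$. Repeat the construction of Part 4 with the admissible innovation $\nu^+=0$. Since $|\omega|=|\mathcal F\Delta|\le h$, (10) applies. There are three cases.

- *$\mathcal A$ is Schur.* Then $\omega=0$, so $z^\circ\to0$. Eventually $\mathbb Q(u_s^\circ)=\{0\}$ and $u_s=0$. By (12), $\Delta\to0$, and hence $z\to0$.
- *$\mathcal A$ is not Schur, and a transmission occurs.* From then on $u_s=u_s^\circ$. Thus $\Delta\to0$ and $\omega\to0$, which gives $z^\circ\to0$ and $z\to0$.
- *$\mathcal A$ is not Schur, and no transmission ever occurs.* By (12), $\limsup\|\Delta\|\le d_1$. By (10), $\limsup|z^\circ|\le\varepsilon$. At some time, therefore, $|\xi|\le3\varepsilon$ and the preceding bucket level is $b$. Take a late virtual state $s^\bullet$ with level $\beta^*$ and $|z^\bullet|\le\varepsilon$. Change the decision at that time to a transmission of $u_s^\bullet$ that leaves $\eta$ unchanged. The new level is $b+g-c\ge\beta^*$, so the resulting state shadows $s^\bullet$ within $r/3$. Continue along the virtual run of $s^\bullet$. The held inputs now agree, so the argument of the second case applies.

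In every case, we have a decision sequence along which all states after $s$ shadow late virtual states within $r-2\tau$, and both $z$ and $z^\circ$ tend to zero. By (11), after finitely many steps we have $z\in\mathbb S$, $\|z\|_0<r_1$ and $\beta\ge\beta^*$. If $\mathcal A$ is Schur, we stop late enough that also $\mathbb Q(u_s^\circ)=\{0\}$.

**7) Uniformity.** Apply this same finite decision sequence from a state $s'\in\mathbb P$ near $s$, under arbitrary sufficiently small innovations. The bucket levels do not change, and $\xi$ changes by at most $\tau$ in the norm $\|\cdot\|$. The held input stays in $\mathbb Q(u_s^\circ)$. Before the first transmission, this holds because $s'\in\mathbb P$, and afterwards the held input is the same as in Part 6. The perturbed trajectory therefore remains in $\mathbb D_{\bar k}'$ and ends in $\mathbb L_0$.

Finitely many such relatively open neighborhoods cover the compact set $\{s\in\mathbb P:\zeta=0\}$. Since $\mathbb P$ is compact, they also cover $\{s\in\mathbb P:|\zeta|\le\delta\}$ for small $\delta$. There are finitely many cells. Hence there is an $n_r$ such that, for all sufficiently small $\delta$, every $s\in\mathbb D_{\bar k}'$ with $|\zeta|\le\delta$ lies in the set $\mathbb T_{n_r}$ computed from $\mathbb D_{\bar k}'$. This is the test of Step 2.

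Choose such a rational $\delta$ that also satisfies $\delta<d/2$, $c_0\delta\le r_1$ and $\rho r_1+c_1\delta\le r_1$. Let $s\in\mathbb D_{\bar k}'$ with $|z|\le\delta$. Its virtual state has $|z^\circ|\le\delta+r\le r_0$, so $\beta\ge\beta^*$ by (11). If $\mathcal A$ is Schur, $|u_s|<d/2$ forces $u_s=0$. Thus $s\in\mathbb L_0$, as Step 0 requires.

Finally, choose a rational $\Theta\ge r_1$ that bounds $|z|$ on all $\mathbb D_k'$. All cells of these sets survive Step 0. Enlarging the sets only makes the tests of Steps 1 and 2 easier for a given cell, so by induction none of these cells is ever deleted. The output therefore contains $\mathbb D_k'$. It inherits (C2) and the inclusion of the local sets, and the algorithm succeeds. Lemma 5 completes the proof. ∎

### E. Proof of Proposition 14

Take a feasible solution of the initial OCP of [7] and continue it with the terminal controller of that paper. By the constraints of that OCP and [7, Assumption 15], this gives a fixed schedule and a nominal trajectory $(\bar x,\bar u)$ with the following properties:

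- the schedule obeys the bucket, transmits at time $0$, has gaps at most $H$, and is eventually $M$-periodic;
- $\bar x(k)\in\mathbb X\ominus\Omega\ominus\Psi$ and $\bar u(k)\in\mathbb U\ominus K_p\Omega$;
- $\hat x(0)-\bar x(0)\in\Omega$.

At the scheduled times, send $\bar u+K_p(\hat x-\bar x)$ to the ZOH actuator, or $(\bar u,\hat x-\bar x)$ to the other two, for which $K=K_p$.

We use the following fact from [7, Lemmas 5, 8, 9 and the proof of Theorem 21]. Suppose $\hat x-\bar x\in\Omega$ at a transmission and the innovations lie in $C\Psi\oplus\mathbb V$. Then $\hat x-\bar x\in\Omega$ and $u-\bar u\in K_p\Omega$ up to and including the next transmission. In particular, this fixed-schedule controller robustly satisfies the constraints.

Let $t\le k$ be the latest scheduled time. Define $\mathbb D_k$ as the set of states at time $k$ that this controller produces from the planned bucket level, from any $\hat x(t)\in\{\bar x(t)\}\oplus\Omega$, and from any window entries and later innovations in $C\Psi\oplus\mathbb V$. These sets are compact. Admissible innovations lie in $C\Psi\oplus\mathbb V$, so the cited fact gives (C1), (C2) and the inclusion in (C3).

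Let $\bar z(k)$ have the components $\hat x=\bar x(k)$, $u_s=\bar u(k)$, $\zeta=0$ and $\eta=0$. It decays exponentially by [7, Assumption 16]. The difference $z-\bar z$ obeys an eventually periodic linear recursion driven by $\nu^+$. For $\nu^+=0$, the window vanishes in finite time. Eventually, $\hat x-\bar x$ is then multiplied in each period by $A^M+B_MK_p$ or by $(A+BK_p)^M$, respectively. The recursion is thus uniformly exponentially stable.

Choose $\rho<1$ and $c_2$ such that (5) applies to this recursion and $|\bar z(k)|\le c_2\rho^k$. Then
$$V_k(s):=c_2\rho^k+\|z-\bar z(k)\|_k$$
satisfies $V_k(s)\ge|z|$ and the inequality in (C3) for a sufficiently large $\Gamma$. The closed-loop statements follow from Theorems 7 and 8. ∎
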